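# On Sharp Step Thresholds for the Normal Equations and Other Powers of Indefinite Hermitian Matrices

Claude

*Autonomous unpublished manuscript*

We compare the minimal residual (MR) method for a nonsingular Hermitian system with the conjugate gradient method for its normal equations (CGNE), in exact arithmetic and for the least favorable starting residuals. Suppose only that $n\ge 2$ steps of MR reduce every residual by a factor $\epsilon$. We construct indefinite matrices for which CGNE makes arbitrarily little progress during $n(n+1)/2-1$ steps, however small $\epsilon$ is. We then prove that one further step always gives a reduction $C\epsilon$, with an absolute constant $C$. A similar jump occurs at every multiple of $n(n+1)/2$. Hence, for all $\epsilon$ below an absolute constant, which we do not estimate, the number of CGNE steps needed to guarantee the tolerance $\epsilon$ is exactly $n(n+1)$. These statements are the case $\alpha=2$ of a theorem which gives the exact thresholds for $|A|^\alpha$, for every real $\alpha>1$, by an integer recurrence. Finally, we show that for unions of sufficiently many intervals the asymptotic convergence factor of MR can be arbitrarily close to 0 while that of CGNE is arbitrarily close to 1.

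*Subject Classification:* AMS(MOS): 65F10, 41A10, 31A15.

*Key words:* Indefinite Hermitian matrices, minimal residual method, normal equations, asymptotic convergence factor, Green's function.

## 1. Introduction

Two standard iterations for a large linear system

$$Ax=b \tag{1}$$

with a nonsingular indefinite Hermitian matrix are the minimal residual method (MR) [10] and the conjugate gradient method for the normal equations (CGNE)

$$A^2x=Ab. \tag{2}$$

The passage from (1) to (2) is the simplest polynomial preconditioning which produces a positive definite matrix.

Freund [4, Theorem 2] showed that nothing is lost in this passage if the spectrum and the eigenvector expansion of the starting residual are both symmetric about the origin. Then $N$ steps of CGNE give the same iterate as $2N$ steps of MR. Without symmetry, the loss is usually assessed through the condition number. For a spectrum filling one long positive interval, Chebyshev polynomials show that $n$ steps of MR at a small tolerance $\epsilon$ correspond to about $2n^2/\log(2/\epsilon)$ steps of CGNE.

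Nachtigal, Reddy, and Trefethen [9] gave examples separating the two types of iteration. Their nonnormal examples show that, for general matrices, the step count of a minimal residual method does not bound that of CGNE. Recent work [1, 3] determines the optimal order of the step count on classes of matrices defined by a condition number and, in [1], an angular gap. Such results do not compare the two methods on one and the same spectrum.

In this note, we determine how much of Freund's equivalence remains for an arbitrary spectrum. The worst case is a staircase whose steps lie exactly at the multiples of $n(n+1)/2$. In particular, the factor $1/\log(2/\epsilon)$ suggested by a single interval is absent. We treat all powers $|A|^\alpha$, $\alpha>1$, at once. For integer $\alpha$, the steps lie at the multiples of $\binom{n+\alpha-1}{\alpha}$. The main difficulty is to obtain the upper bound at the exact threshold with a constant independent of $n$.

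The main theorem is stated in Section 2, and its lower bound is proved in Section 3. Section 4 reduces the upper bound to a question on Green's functions. In Section 5, we construct two comparison functions, which are used in Section 6 to finish the proof. Asymptotic convergence factors are the subject of Section 7, and Section 8 contains concluding remarks.

Throughout, $\alpha>1$ is fixed, $\Pi_n$ denotes the complex polynomials of degree at most $n$, and $\sigma(A)$ is the spectrum of $A$. For a set $S$ we write $|S|^\alpha:=\{|\lambda|^\alpha \mid \lambda\in S\}$ and $|S|:=|S|^1$. The letters $c,C$ denote positive constants which depend only on $\alpha$ and may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$.

## 2. Worst-case residuals. The main theorem

For a nonempty compact set $S\subset\mathbb C\setminus\{0\}$, let

$$E_n(S):=\min_{p\in\Pi_n:\,p(0)=1}\ \max_{\lambda\in S}|p(\lambda)|.$$

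The MR residual minimizes $\|p(A)r_0\|_2$ and the CGNE residual minimizes $\|p(AA^H)r_0\|_2$, in both cases subject to $p(0)=1$. For normal matrices the resulting bounds are attained [5, 7, 8]. Thus, with $S=\sigma(A)$,

$$\max_{r_0\ne0}\frac{\|r_n^{MR}\|_2}{\|r_0\|_2}=E_n(S),\qquad \max_{r_0\ne0}\frac{\|r_N^{CGNE}\|_2}{\|r_0\|_2}=E_N(|S|^2). \tag{3}$$

Likewise, $E_N(|S|^\alpha)$ describes MR applied to $|A|^\alpha$. We therefore study

$$W_{n,N}(\epsilon):=\sup\{E_N(|S|^\alpha)\mid S\subset\mathbb C\setminus\{0\}\text{ compact},\ E_n(S)\le\epsilon\}.$$

For $k=0,1,\dots$, define integers $N_n(k)$ by

$$N_1(k):=k,\qquad N_{n+1}(k):=N_n(k)+\Big\lceil \frac{\alpha N_n(k)}{n}\Big\rceil. \tag{4}$$

If $\alpha$ is an integer, induction gives $N_n(k)=k\binom{n+\alpha-1}{\alpha}$. Table 1 lists some values.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\alpha=3/2$ | 1 | 3 | 6 | 9 | 13 | 17 | 22 | 27 |
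| $\alpha=2$ | 1 | 3 | 6 | 10 | 15 | 21 | 28 | 36 |
| $\alpha=3$ | 1 | 4 | 10 | 20 | 35 | 56 | 84 | 120 |

*Table 1. The first threshold $N_n(1)$.*

Set $\rho(\epsilon):=\tanh(\frac\alpha2\operatorname{artanh}\epsilon)$. Then $\rho(\epsilon)\ge\epsilon/2$, and $\rho(\epsilon)=\epsilon$ if $\alpha=2$.

**Theorem 1.** *There is a constant $C_0>1$, depending only on $\alpha$, with the following property. If $n\ge1$, $k\ge0$, $0<\epsilon<1$, and $N_n(k)\le N<N_n(k+1)$, then*

$$\frac{2\rho(\epsilon)^k}{1+\rho(\epsilon)^{2k}}\ \le\ W_{n,N}(\epsilon)\ \le\ (C_0\epsilon)^k. \tag{5}$$

*For $n\ge2$, the lower bound remains true if the supremum is restricted to spectra of indefinite Hermitian matrices.*

Taking $\alpha=2$ and $k=0,1,2$, and using (3), we obtain

**Corollary 1.** *Let $n\ge2$ and $0<\epsilon<1$. Consider the nonsingular Hermitian matrices for which $n$ steps of MR reduce every residual at least by the factor $\epsilon$.*

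*a) For each $\beta<1$, this class contains an indefinite matrix such that, for some $r_0$, one has $\|r_N^{CGNE}\|_2>\beta\|r_0\|_2$ for all $N<n(n+1)/2$.*

*b) For every matrix in the class, $n(n+1)/2$ steps of CGNE reduce every residual at least by the factor $C_0\epsilon$.*

*c) If $\epsilon\le C_0^{-2}$, the smallest number of CGNE steps which guarantees the reduction $\epsilon$ on the whole class is $n(n+1)$. The same holds for the subclass of indefinite matrices.*

We now collect some facts needed in the proof. Fix $k\ge1$, and let $d_1:=k$ and $d_j:=N_j(k)-N_{j-1}(k)$ for $j\ge2$. By (4), $d_{j+1}\ge N_j(k)/j$. Hence the averages $N_j(k)/j$ are nondecreasing, and so are the $d_j$. With $\pi_n:=\prod_{j<n}(1+\alpha/j)\asymp n^\alpha$, we have

$$0\le \frac{N_{n+1}(k)}{\pi_{n+1}}-\frac{N_n(k)}{\pi_n}\le \frac1{\pi_{n+1}}.$$

The right-hand side is summable. Therefore

$$N_n(k)\asymp kn^\alpha,\qquad d_j\asymp kj^{\alpha-1},\qquad k=d_1\le d_2\le\cdots. \tag{6}$$

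Let $\kappa(S):=\lim E_n(S)^{1/n}=\inf E_n(S)^{1/n}$ be the asymptotic convergence factor. For $I=[a^\alpha,b^\alpha]$, $0<a<b$, the classical Chebyshev formulas read

$$\kappa(I)=\rho(\delta),\qquad E_k(I)=\frac{2\rho(\delta)^k}{1+\rho(\delta)^{2k}},\qquad\text{where }\delta=\frac{b-a}{b+a}. \tag{7}$$

The following consequences of the alternation theorem are standard (see [2, Section 3]).

**Proposition 1.** *Let $Z\subset(0,\infty)$ be compact with more than $n$ points, and let $P$ be the optimal polynomial for $E_n(Z)$, divided by $E_n(Z)$.*

*a) There are points $z_0<\dots<z_n$ in $Z$ with $P(z_j)=(-1)^j$, and $E_n(Z)=E_n(\{z_0,\dots,z_n\})$. The set $B:=P^{-1}([-1,1])\supset Z$ is the union of $n$ intervals $B_j=[a_j,b_j]\subset[z_{j-1},z_j]$, each of which $P$ maps bijectively onto $[-1,1]$.*

*b) The measure $d\mu=|P'|\,dx/(\pi\sqrt{1-P^2})$ on $B$ satisfies $\mu(B_j)=1$. On $\mathbb C\setminus[a_1,\infty)$,*

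$$\Theta(z):=\operatorname{arcosh}P(z)=\operatorname{arcosh}P(0)+\int\log(1-z/t)\,d\mu(t). \tag{8}$$

*The function $u:=\operatorname{Re}\Theta$ extends continuously to $\mathbb C$. It vanishes on $B$ and is positive elsewhere.*

**Remark 1.** The upper bound in (5) also holds with $|S|^\alpha$ replaced by $\varphi(|S|)$, whenever $\varphi>0$ is nondecreasing and $\varphi(x)/x^\alpha$ is nonincreasing. Indeed, for distinct positive points, Lagrange interpolation gives (cf. [5])

$$\frac1{E_N(\{y_0,\dots,y_N\})}=\sum_j\prod_{i\ne j}|1-y_j/y_i|^{-1}.$$

Replacing $y_j=x_j^\alpha$ by $\varphi(x_j)$ moves each ratio towards 1. Hence $E_N(\varphi(|S|))\le E_N(|S|^\alpha)$ by part a) of Proposition 1.

## 3. A family of examples with separated clusters

A narrow cluster of large eigenvalues may require several zeros of a residual polynomial. This effect is familiar from the analysis of conjugate gradients in finite precision [6]. We choose clusters which require one zero each for $A$, but a growing number for $|A|^\alpha$.

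**Proposition 2.** *Let $n\ge1$, $k\ge0$, $0<\delta<\epsilon<1$, and $0<\beta<2\rho(\delta)^k/(1+\rho(\delta)^{2k})$. There is a set $S$, consisting of $[1-\delta,1+\delta]$ and $n-1$ disjoint nondegenerate compact intervals in $(-\infty,-2)$, such that*

$$E_n(S)<\epsilon\qquad\text{and}\qquad E_{N_n(k+1)-1}(|S|^\alpha)>\beta.$$

**Proof:** For $n=1$, use the polynomial $1-\lambda$ and (7). Suppose that $S$ has been constructed for $n$. Let $p\in\Pi_n$ satisfy $p(0)=1$ and $|p|<\epsilon$ on $S$. Put

$$N:=N_n(k+1),\qquad d:=\lceil\alpha N/n\rceil,\qquad J:=\{-Mt\mid 1\le t\le1+\eta M^{-n}\}.$$

Below, $M\to\infty$ with all other quantities fixed. On $J$ we have $p=O(M^n)$. Hence, if $\eta>0$ is fixed small enough, then $|p(\lambda)(1+\lambda/M)|<\epsilon$ on $S\cup J$ for all large $M$. Thus $E_{n+1}(S\cup J)<\epsilon$.

Since $N_{n+1}(k+1)=N+d$, it remains to show that $E_{N+d-1}(|S\cup J|^\alpha)>\beta$ for large $M$. Otherwise, along a sequence $M\to\infty$, there are polynomials

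$$q_M(y)=\sum_{j=0}^{N+d-1}e_jy^j,\qquad e_0=1,\qquad |q_M|\le\beta\ \text{ on }|S\cup J|^\alpha.$$

The coefficients $e_j=e_j(M)$ are bounded, because $|S|^\alpha$ contains a fixed interval. The polynomial $Q(t):=q_M(M^\alpha t)$ is bounded by $\beta$ on $[1,1+\eta M^{-n}]$. Markov's inequality gives

$$Q^{(i)}(1)=O(M^{ni}),\qquad i=0,\dots,d-1.$$

We regard these relations as $d$ linear equations for the $d$ numbers $e_jM^{\alpha j}$, $N\le j<N+d$. The matrix does not depend on $M$. It is nonsingular, since $t^Nr(t)$ with $0\ne r\in\Pi_{d-1}$ cannot have a zero of order $d$ at 1. As $n(d-1)<\alpha N$, it follows that

$$e_jM^{\alpha j}=O\big(M^{n(d-1)}+M^{\alpha(N-1)}\big)=o(M^{\alpha N}),\qquad j\ge N.$$

So $e_j\to0$ for $j\ge N$. A subsequence of $q_M$ therefore converges to some $q\in\Pi_{N-1}$ with $q(0)=1$ and $|q|\le\beta$ on $|S|^\alpha$. This contradicts the induction hypothesis. ■

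Letting $\delta\to\epsilon$, we obtain the lower bound in (5). By part a) of Proposition 1, $S$ can be replaced by a finite subset. For $n\ge2$ we may retain a point of each sign, which gives the last assertion of Theorem 1.

**Remark 2.** The maxima over $r_0$ in (3) cannot be omitted from the comparison. Fix $N$, and take

$$A=\operatorname{diag}(1,-M,-2M,\dots,-NM),\qquad r_0=(1,M^{-3/2},\dots,M^{-3/2})^T.$$

Then $\|r_1^{MR}\|_2\le\|(I-A)r_0\|_2=O(M^{-1/2})$. The $N$th residual polynomial $q$ of CGNE satisfies $q(j^2M^2)=O(M^{3/2})$ for $j=0,\dots,N$. Hence $t\mapsto q(M^2t)$ has coefficients $O(M^{3/2})$, and $q(1)=1+O(M^{-1/2})$. For this particular $r_0$, CGNE almost stagnates for $N$ steps.

## 4. Reduction to polynomial preimages. Green's functions

We turn to the upper bound in (5). It suffices to consider $k\ge1$ and $N=N_n(k)\ge n$.

Replacing each zero of a residual polynomial by its modulus shows that $E_n(|S|)\le E_n(S)$. If $|S|$ has at most $n$ points, then $E_N(|S|^\alpha)=0$. Otherwise we apply Proposition 1 to $Z=|S|$. It is then enough to prove the bound for $S=B$ and $\epsilon=1/P(0)$.

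We may also assume that the $B_j$ are disjoint. To see this, replace $P$ by $(1+\eta)P$, which is the normalized optimal polynomial of its own preimage of $[-1,1]$. These preimages consist of $n$ disjoint intervals, and they increase to a dense subset of $B$ as $\eta\downarrow0$. Polynomials of fixed degree which are bounded on their $\alpha$th powers have a convergent subsequence. Hence upper bounds for $E_N$ pass to the limit.

From now on, $x_j\in B_j$ are the zeros of $P$, and

$$\epsilon:=1/P(0),\qquad H:=\log(1/\epsilon),\qquad T:=|B|^\alpha,\qquad T_j:=[a_j^\alpha,b_j^\alpha].$$

The function $|P'|$ is nonincreasing on $(-\infty,b_1]$. Therefore $(P(0)-1)/a_1\ge2/(b_1-a_1)$, that is,

$$\frac{b_1-a_1}{b_1+a_1}\ge\epsilon. \tag{9}$$

Let $g$ and $\gamma$ be the Green's functions of $\hat{\mathbb C}\setminus T$ with poles at $\infty$ and at 0, both extended by zero on $T$. Recall that $\kappa(T)=e^{-g(0)}$ [2, Theorem 2.4]. Let $\gamma_j$ be the maximum of $\gamma$ on the gap between $T_j$ and $T_{j+1}$.

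The representation of a Green's function by the equilibrium measure gives, after the inversion $s\mapsto1/s$, a probability measure $\omega$ on $T$ such that

$$\gamma(s)=g(0)+\int\log|1-y/s|\,d\omega(y). \tag{10}$$

For a positive measure $\tau$ with finite mass $\|\tau\|$ and compact support in $(0,\infty)$, put $\mathcal L_\tau(y):=\int\log|1-y/s|\,d\tau(s)$. Integration of (10) yields

$$\int\gamma\,d\tau=\|\tau\|\,g(0)+\int\mathcal L_\tau\,d\omega. \tag{11}$$

The first inequality in the next lemma is the Totik–Widom type bound of Christiansen, Simon, and Zinchenko [2, (1.8)]. We include the short proof.

**Lemma 1.** *For any union $T$ of $n$ disjoint nondegenerate intervals $[a_j^\alpha,b_j^\alpha]\subset(0,\infty)$, numbered from left to right, and any $N\ge1$,*

$$\log\frac2{E_N(T)}\ge Ng(0)-\sum_{j=1}^{n-1}\gamma_j,\qquad \gamma_j\le\log\frac{2(b_1+a_1)}{b_1-a_1}. \tag{12}$$

**Proof:** Apply Proposition 1 to $T$ and the degree $N$, and call the resulting measure $\tau$. It has mass $N$, and $\mathcal L_\tau=-\operatorname{arcosh}(1/E_N(T))$ on $T$. Its support lies in the convex hull of $T$. A gap of $T$ contains no alternation point, and so has mass at most 1. Now (11) gives the first inequality.

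For $s>b_1^\alpha$, the value $\gamma(s)$ does not decrease when $T$ is replaced by $T_1$. For this single interval the integrand in (10) is negative. Hence $\gamma(s)\le-\log\kappa(T_1)$, and the second inequality follows from (7) and $\rho(\delta)\ge\delta/2$. ■

## 5. Two comparison functions

The Green's function of $B$ is known from (8), but that of $T$ is not. We construct two substitutes for it by moving $\Theta$ and

$$F(z):=z\Theta'(z)=\int\frac{z}{z-t}\,d\mu(t)$$

to the variable $y=z^\alpha$ in a way which preserves their arguments on the positive axis.

Let $\Phi$ be either $F$ or $\Theta$. It is positive on the negative axis and has negative imaginary part in the upper half-plane. Such functions have an exponential representation [11, Chapter 6]:

$$\log\Phi(z)=\theta+\int_0^\infty\xi(t)\Big(\chi(t)-\frac1{1-z/t}\Big)\frac{dt}t,\qquad z\notin[0,\infty).$$

Here $\theta\in\mathbb R$, $\chi$ is the indicator function of $(1,\infty)$, and $\xi(t)=-\frac1\pi\arg\Phi(t+i0)\in[0,1]$. We define $\hat\Phi$ on $\mathbb C\setminus[0,\infty)$ by

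$$\log\hat\Phi(y):=\alpha\theta+\alpha\int_0^\infty\xi(t)\Big(\chi(t)-\frac1{1-y/t^\alpha}\Big)\frac{dt}t. \tag{13}$$

This is a representation of the same form, with the density $\xi(s^{1/\alpha})$.

**Lemma 2.** *a) There is a function $\Phi^*$, analytic for $|\arg z|<\pi/\alpha$, such that $\hat\Phi(z^\alpha)=\Phi(z)\Phi^*(z)$ for nonreal $z$ in this sector. On $(0,\infty)$, both $\Phi^*$ and its derivative are positive. If $\alpha=2$, then $\Phi^*(z)=\Phi(-z)$.*

*b) For $z$ in the sector and $r>0$,*

$$|\Phi^*(z)|\asymp\Phi(-|z|)^{\alpha-1},\qquad \hat\Phi(-r^\alpha)\asymp\Phi(-r)^\alpha,\qquad \frac d{dr}\log\hat\Phi(-r^\alpha)\le\alpha^2\frac d{dr}\log\Phi(-r).$$

**Proof:** Subtraction gives

$$\log\Phi^*(z)=(\alpha-1)\theta+\int_0^\infty\xi(t)\big((\alpha-1)\chi(t)-K(z/t)\big)\frac{dt}t,\qquad K(\zeta):=\frac\alpha{1-\zeta^\alpha}-\frac1{1-\zeta}.$$

The poles at $\zeta=1$ cancel, so $K$ is analytic for $|\arg\zeta|\le\pi/\alpha$, $\zeta\neq0$. For $\zeta=e^{2s}$ with real $s\ne0$,

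$$4\zeta K'(\zeta)=\frac{\alpha^2}{\sinh^2\alpha s}-\frac1{\sinh^2s}<0.$$

For $\alpha=2$, one has $K(\zeta)=1/(1+\zeta)$. This proves a).

The two differences

$$K(\zeta)-\frac{\alpha-1}{1+|\zeta|}\qquad\text{and}\qquad\frac1{1+|\zeta|^\alpha}-\frac1{1+|\zeta|}$$

are bounded in modulus by $C\min\{|\zeta|,1/|\zeta|\}$. Since $0\le\xi\le1$, the first two statements of b) follow. The third follows by differentiating under the integrals, where it reduces to $\cosh\alpha s\ge\cosh s$. ■

We write

$$U(r):=\Theta(-r),\qquad f(r):=F(-r)=rU'(r),\qquad f_0(r):=\sum_{j=1}^n\frac r{r+x_j}.$$

All three functions are increasing, and $U\ge H$. Since $f(r)=f_0(r)P(-r)/\sqrt{P(-r)^2-1}$,

$$f_0\le f\le f_0/\sqrt{1-\epsilon^2}. \tag{14}$$

Let $\nu$ be the image of the measure $F^*d\mu$ under $x\mapsto x^\alpha$. The two comparison functions are

$$v:=\mathcal L_\nu\qquad\text{and}\qquad w:=\operatorname{Re}\hat\Theta.$$

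**Lemma 3.** *a) One has $\|\nu\|=n^\alpha/\alpha$, $\ \nu(T_1\cup\dots\cup T_j)\ge cj^\alpha$, and $r\frac d{dr}v(-r^\alpha)\asymp f(r)^\alpha$.*

*b) The function $v$ is continuous, and $v=-D_j$ on $T_j$, where $0<D_1<\dots<D_n$. If $H\ge1$, then $D_1\ge cH$.*

*c) The function $w$ extends continuously to $\mathbb C$ and vanishes on $T$. It is harmonic off $[a_1^\alpha,\infty)$ and subharmonic off $T$. Moreover, $w(y)/g(y)\to\infty$ as $y\to\infty$.*

**Proof:** For $\Phi=F$, we have $\xi=1$ on $(0,a_1)$ and $\xi=0$ on $(b_n,\infty)$. By (13) and Lemma 2, $\hat F(y)/y$ is analytic off $T$, and $\hat F(\infty)=F(\infty)^\alpha=n^\alpha$. With $y=z^\alpha$,

$$\frac{\hat F(y)}{\alpha y}\,dy=\Theta'(z)F^*(z)\,dz. \tag{15}$$

Here $\Theta'$ is the Cauchy transform of $\mu$, and its singularities at the endpoints are of inverse square root type. Cauchy's formula therefore gives

$$\frac{\hat F(y)}{\alpha y}=\int\frac{d\nu(s)}{y-s}.$$

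This yields $\|\nu\|=n^\alpha/\alpha$ and $r\frac d{dr}v(-r^\alpha)=\hat F(-r^\alpha)\asymp f(r)^\alpha$. Furthermore, $f(x)\ge\mu([0,x])/2$, so that $F^*(x)\ge c\,\mu([0,x])^{\alpha-1}$. Integration with respect to $\mu$ over $[0,b_j]$ completes the proof of a).

The density of $\nu$ belongs to $L^{3/2}$, so $v$ is continuous. Integrating (15) along the upper side of the positive axis and taking real parts, we get

$$v(x^\alpha)=\int_0^xu'F^*\,dt=u(x)F^*(x)-\int_0^xu\,dF^*.$$

Thus $v=-D_j$ on $T_j$, where the numbers $D_j=\int_0^{a_j}u\,dF^*$ increase with $j$. In particular,

$$D_1=\int_0^{a_1}|u'|F^*\,dx. \tag{16}$$

If $H\ge1$, choose $\tilde x\in(0,a_1)$ with $\prod_j(1-\tilde x/x_j)=1/2$. Then $\sum_j\tilde x/x_j\ge1/2$, and so $f(\tilde x)\ge f_0(\tilde x)\ge1/4$. By (16) and Lemma 2, $D_1\ge c\,u(\tilde x)\ge c(H-\log2)$. This proves b).

For $\Phi=\Theta$, we have $\xi=0$ on $(0,a_1)$. Hence $\hat\Theta$ is analytic off $[a_1^\alpha,\infty)$. Since $\Theta^*$ is real on the positive axis, $w$ has the boundary values $w(x^\alpha)=u(x)\Theta^*(x)$ from both sides. So $w$ is continuous and vanishes on $T$.

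Consider a point of $(b_j,a_{j+1})$, where $a_{n+1}:=\infty$. Near this point, $\Theta=\Theta_0\mp i\pi j$ for $\pm\operatorname{Im}z>0$, with $\Theta_0$ analytic. Also, $\operatorname{Im}\Theta^*(z)$ has the sign of $\operatorname{Im}z$ there, because $(\Theta^*)'>0$. Consequently

$$w(z^\alpha)=\operatorname{Re}\big(\Theta_0(z)\Theta^*(z)\big)+\pi j\,|\operatorname{Im}\Theta^*(z)|,$$

which is subharmonic.

Finally, by Lemma 2, $|\hat\Theta(y)|$ grows like $(\log|y|)^\alpha$. In the upper half-plane, $-\arg\hat\Theta$ is the Poisson integral of $\pi\xi(s^{1/\alpha})$, $s>0$. Since $\xi(t)\to0$ as $t\to\infty$, this argument tends to 0 at infinity. Hence $w/g\to\infty$. ■

**Lemma 4.** *The functions*

$$\frac{v+D_1}g,\qquad\frac wg,\qquad\frac{n^\alpha}\alpha g-v,$$

*evaluated at $y=-r^\alpha$, are nondecreasing in $r\ge0$.*

**Proof:** We begin with a topological observation. Let $\phi$ be real and continuous on $\mathbb C$, with $\phi(\bar y)=\phi(y)$. Suppose that $y_2<y_1\le0$ and $\phi(y_2)<0<\phi(y_1)$. Let $\Omega_-\ni y_2$ and $\Omega_+\ni y_1$ be the corresponding components of $\{\phi<0\}$ and $\{\phi>0\}$. Then:

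(∗) If $\Omega_-$ contains a point $y_3>0$, then $\Omega_+$ is bounded and $\Omega_+\cap\mathbb R\subset(y_2,y_3)$.

Indeed, a path in $\Omega_-$ from $y_2$ to $y_3$, followed by its reversed mirror image, is a closed curve in $\{\phi<0\}$. Its winding number about a real point off the curve is odd precisely if that point lies in $(y_2,y_3)$. The winding number is constant on $\Omega_+$, and (∗) follows.

Let $\psi$ be $v+D_1$ or $w$. In both cases $\psi\le0$ on $T$, and $\psi/g$ has a limit in $(0,\infty]$ at infinity. If the assertion fails, there is a number $t$, different from this limit, such that $\phi:=\psi-tg$ has points $y_2<y_1$ as above. The set $\Omega_+$ does not meet $T$, so $\phi$ is subharmonic there. By the maximum principle, $\Omega_+$ is unbounded. Hence the limit exceeds $t$, and $\Omega_-$ is bounded. By the minimum principle, $\phi$ cannot be harmonic throughout $\Omega_-$. So $\Omega_-$ meets $[a_1^\alpha,\infty)$, which contradicts (∗).

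Now let $\psi:=n^\alpha g/\alpha-v$. This function is bounded, is harmonic off $T$, and equals $D_j$ on $T_j$. If the assertion fails, some $\phi:=\psi-t$ has points $y_2<y_1$ as above. By the maximum principle for bounded harmonic functions, there are points $y_3\in\Omega_-\cap T$ and $y_4\in\Omega_+\cap T$. Since the $D_j$ increase, $y_3<y_4$. This again contradicts (∗). ■

## 6. Proof of the upper bound

The argument depends on the size of

$$\Lambda:=n^\alpha g(0).$$

If $\Lambda/H$ is large, Lemma 1 will suffice. Otherwise the zeros $x_j$ turn out to be widely spread, and an explicit polynomial can be used. The following two lemmas prepare these cases.

**Lemma 5.** *For $j=1,\dots,n-1$, one has $\gamma_j\le C\Lambda j^{-\alpha}$.*

**Proof:** Let $t$ lie in the $j$th gap. Form $\tau$ from $\nu$ by moving all the mass in $[0,t]$ to the point $t$. If $0\le y\le2t$, then $|1-y/s|\le1$ for all $s\ge t$, so $\mathcal L_\tau(y)\le0$. If $y\ge2t$, then $|1-y/t|\le|1-y/s|$ for $0<s\le t$, so $\mathcal L_\tau(y)\le v(y)$. Hence $\mathcal L_\tau\le0$ on $T$. By (11), $\nu([0,t])\gamma(t)\le\Lambda/\alpha$. Now use part a) of Lemma 3. ■

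**Lemma 6.** *If $H\ge1$ and $0<s\le r$, then*

$$f(r)\le C\Big(\frac\Lambda H\Big)^{1/(\alpha-1)}\Big(1+f(s)+\frac{f(r)}H\log\frac rs\Big). \tag{17}$$

**Proof:** Put $V(r):=g(-r^\alpha)/g(0)$. We use the three statements of Lemma 4 in turn.

By part a) of Lemma 3 and $f=rU'$, we have $v(-s^\alpha)\le Cf(s)^{\alpha-1}U(s)$. Since $D_1\ge cH$ and $U\ge H$, the first statement gives

$$V(s)\le1+\frac{v(-s^\alpha)}{D_1}\le C\,(1+f(s))^{\alpha-1}\frac{U(s)}H. \tag{18}$$

By the second statement, $V(r)/\hat\Theta(-r^\alpha)$ is nonincreasing. We compare its value at $r$ with its values at $s$ and at 0. With Lemma 2 and (18), this gives

$$\frac{V(r)}{U(r)^\alpha}\le\frac CH\min\Big\{\frac{1+f(s)}{U(s)},\frac1H\Big\}^{\alpha-1}. \tag{19}$$

The same monotonicity and Lemma 2 also give $rV'\le\alpha^2Vf/U$.

The third statement gives $\Lambda\,rV'\ge cf^\alpha$. Hence $f^{\alpha-1}\le C\Lambda V/U$, and (19) yields

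$$f(r)\le C\Big(\frac\Lambda H\Big)^{1/(\alpha-1)}U(r)\min\Big\{\frac{1+f(s)}{U(s)},\frac1H\Big\}.$$

Inserting $U(r)\le U(s)+f(r)\log(r/s)$, we obtain (17). ■

**Proof of the upper bound in Theorem 1:** Recall that $k\ge1$ and $N=N_n(k)$. We may assume that $H\ge H_0$, where $H_0\ge1$ is a sufficiently large constant depending only on $\alpha$. For smaller $H$, the bound holds with $C_0\ge e^{H_0}$, because $E_N\le1$.

By (9), Lemma 1, and Lemma 5,

$$\sum_j\gamma_j\le\int_0^\infty\min\{2H,C\Lambda t^{-\alpha}\}\,dt\le CH(\Lambda/H)^{1/\alpha}.$$

Together with (6) and (12), this gives

$$\log\frac2{E_N(T)}\ge H\Big(ck\,\frac\Lambda H-C\Big(\frac\Lambda H\Big)^{1/\alpha}\Big).$$

Hence there is a constant $\lambda_0$, depending only on $\alpha$, such that $\Lambda\ge\lambda_0H$ implies $E_N(T)\le2\epsilon^k$.

From now on, let $\Lambda<\lambda_0H$. If $\log(r/s)/H$ is small enough, the last term in (17) can be absorbed on the left. In view of (14), there are constants $c_1,C_1$, depending only on $\alpha$, such that

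$$f_0(Rr)\le C_1(1+f_0(r))\quad\text{for all }r>0,\qquad\text{where }R:=e^{c_1H}. \tag{20}$$

Let $\ell(r)$ be the number of zeros $x_j<r$. Splitting the sum which defines $f_0$ gives $f_0(r/R)\le\ell(r)+2f_0(r)/R$. We may assume that $R\ge4C_1$. Then (20) implies

$$f_0(r)\le2C_1(1+\ell(r)). \tag{21}$$

By (20) and (21), the number of zeros in $(0,Rx_i]$ is at most $2f_0(Rx_i)\le Ci$. Using also (6), we can fix $L\ge2$, depending only on $\alpha$, such that

$$x_j>Rx_i\quad\text{and}\quad d_j\ge2d_i\qquad\text{whenever }Li\le j\le n. \tag{22}$$

We claim that the polynomial

$$q(y):=\prod_{j=1}^n\big(1-y/x_j^\alpha\big)^{d_j},$$

which has degree exactly $N_n(k)$, gives the required bound. Fix $x\in B$, and set

$$t_j:=x/x_j,\qquad r:=2^{-1/\alpha}x,\qquad m:=\ell(r)+1.$$

For $j\ge m$ we have $t_j^\alpha\le2$. So $|1-t_j^\alpha|\le1$ and $|1-t_j^\alpha|\le(1+Ct_j)|1-t_j|$. As $d_j\ge d_m$,

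$$|1-t_j^\alpha|^{d_j}\le\big(e^{Ct_j}|1-t_j|\big)^{d_m}.$$

Moreover, $\sum_{j\ge m}t_j\le4f_0(r)\le Cm$ by (21).

For $j<m$ we have $t_j^\alpha>2$. So $t_j\le C|1-t_j|$, and

$$|1-t_j^\alpha|^{d_j}\le t_j^{\alpha d_j}\le\big(C|1-t_j|\big)^{d_m}\,t_j^{\alpha d_j-d_m}.$$

Since $\prod_j|1-t_j|=|P(x)|/P(0)\le e^{-H}$, multiplication of these bounds gives

$$\log|q(x^\alpha)|\le-d_m(H-C_2m)-\Sigma,\qquad\Sigma:=\sum_{j<m}(d_m-\alpha d_j)\log t_j, \tag{23}$$

with $C_2$ depending only on $\alpha$. If $m=1$, then $\Sigma=0$. If $m\ge2$, the recurrence (4) gives $d_m\ge\frac\alpha{m-1}\sum_{i<m}d_i$. Since $\log t_j>0$ for $j<m$,

$$\Sigma\ge\frac\alpha{m-1}\sum_{i,j<m}(d_i-d_j)\log t_j=\frac\alpha{m-1}\sum_{i<j<m}(d_j-d_i)\log\frac{x_j}{x_i}. \tag{24}$$

All terms of the last sum are nonnegative.

Suppose first that $m\le4L$. We may assume $H_0\ge4LC_2$. Since $d_m\ge k$, (23) then gives $|q(x^\alpha)|\le(e^{4LC_2}\epsilon)^k$.

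Suppose next that $m>4L$. There are at least $m^2/(16L)$ pairs with $i\le m/(2L)$ and $m/2\le j<m$. By (22) and (6), each of them satisfies $d_j-d_i\ge cd_m$ and $\log(x_j/x_i)\ge c_1H$. Hence (24) gives $\Sigma\ge c\,m\,d_mH$. If $H_0$ is large enough, this exceeds $C_2md_m$, and (23) gives $|q(x^\alpha)|\le\epsilon^{d_m}\le\epsilon^k$.

In all cases $E_N(T)\le(C_0\epsilon)^k$, and Theorem 1 is proved. ■

## 7. Asymptotic convergence factors

In [4], preconditioners are compared through their asymptotic convergence factors. For the normal equations, this factor obeys a sharp bound in terms of $E_n(S)$, without unspecified constants. However, it cannot be bounded away from 1 in terms of $\kappa(S)$ alone.

**Theorem 2.** *a) For every nonempty compact $S\subset\mathbb C\setminus\{0\}$ and every $n\ge1$,*

$$\kappa(|S|^2)^{n^2}\le E_n(S).$$

*For no $n$ can the exponent $n^2$ be replaced by a smaller number.*

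*b) For every $\alpha>1$ and $0<\eta<1$, there is a finite union $S$ of compact real intervals, containing points of both signs but not 0, such that*

$$\kappa(S)<\eta\qquad\text{and}\qquad\kappa(|S|^\alpha)>1-\eta.$$

**Proof:** For a), we use the reduction of Section 4 with $\alpha=2$. Then $F^*=f$. Put $P_0:=P(0)$, and for $0<x<a_1$ let $s:=P_0-P(x)$ and $\tilde s:=P(-x)-P_0$. Since $P$ is convex on $(-\infty,a_1]$, we have $x|P'(-x)|\ge\tilde s\ge s$. Therefore

$$f(x)\ge\frac{\tilde s}{\sqrt{(P_0+\tilde s)^2-1}}\ge\frac s{\sqrt{(P_0+s)^2-1}}.$$

Substitution into (16) gives

$$D_1\ge\int_0^{P_0-1}\frac{s\,ds}{\sqrt{\big((P_0-1)^2-s^2\big)\big((P_0+1)^2-s^2\big)}}=\frac H2.$$

By (11) with $\tau=\nu$, it follows that $g(0)\ge H/n^2$. Hence, by Lemma 1 and (9),

$$\log\frac2{E_N(T)}\ge\frac{NH}{n^2}-(n-1)(H+\log2).$$

As explained in Section 4, this inequality extends to the case of touching intervals. Letting $N\to\infty$ proves the bound.

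For $S=[1,M]$ and $M\to\infty$, the Chebyshev formulas give $-\log E_n(S)\sim2n^2/M$ and $-\log\kappa(|S|^2)\sim2/M$. Thus the exponent is sharp.

For b), apply Proposition 2 with

$$k=n,\qquad\epsilon=\exp\big(-n^{(1+\alpha)/2}\big),\qquad\delta=\epsilon/2,\qquad\beta=(\epsilon/4)^n.$$

Then $\kappa(S)\le\epsilon^{1/n}\to0$ as $n\to\infty$. Lemma 1, applied to $|S|^\alpha$ with $N=N_n(n+1)-1\ge cn^{\alpha+1}$, gives

$$-N\log\kappa(|S|^\alpha)\le\log\frac2\beta+(n-1)\log\frac4\epsilon\le2n\log\frac4\epsilon.$$

Hence $-\log\kappa(|S|^\alpha)\le Cn^{(1-\alpha)/2}\to0$. ■

## 8. Conclusions

Under the symmetry assumptions of [4], CGNE needs half as many steps as MR. We have determined the opposite extreme. If $n$ steps of MR attain a sufficiently small tolerance for every starting residual, then CGNE may almost stagnate before step $n(n+1)/2$, and it may need $n(n+1)$ steps to attain that tolerance. Neither number can be increased. For every power $|A|^\alpha$ with $\alpha>1$, the corresponding numbers are $N_n(1)$ and $N_n(2)$.

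The constant $C_0$ produced by our proof is very large, and we do not know the largest tolerance for which the count $n(n+1)$ is valid. The extremal examples have very large condition numbers, and the effect of rounding errors has not been considered.

## References

[1] Chen, C., Epperly, E.N.W., Mahoney, M.W., Meyer, R.A., Urschel, J.: A new angle on matrix-vector complexity. arXiv:2611.31955 (2026)

[2] Christiansen, J.S., Simon, B., Zinchenko, M.: Asymptotics of Chebyshev polynomials, V. Residual polynomials. arXiv:2008.09669 (2020)

[3] Dereziński, M., Epperly, E.N., Meyer, R.A.: The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026)

[4] Freund, R.: On polynomial preconditioning for indefinite Hermitian matrices. Technical Report 89.32, RIACS, NASA Ames Research Center, August 1989

[5] Greenbaum, A.: Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* **33**, 181–194 (1979)

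[6] Greenbaum, A.: Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* **113**, 7–63 (1989)

[7] Greenbaum, A., Gurvits, L.: Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.* **15**, 348–358 (1994)

[8] Joubert, W.: A robust GMRES-based adaptive polynomial preconditioning algorithm for nonsymmetric linear systems. *SIAM J. Sci. Comput.* **15**, 427–439 (1994)

[9] Nachtigal, N.M., Reddy, S.C., Trefethen, L.N.: How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* **13**, 778–795 (1992)

[10] Paige, C.C., Saunders, M.A.: Solution of sparse indefinite systems of linear equations. *SIAM J. Numer. Anal.* **12**, 617–629 (1975)

[11] Schilling, R.L., Song, R., Vondraček, Z.: Bernstein functions: Theory and applications, 2nd edition. Berlin: de Gruyter 2012
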